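\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\s}[1]{\mathsf{#1}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\Aut}{\mathrm{Aut}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tL}{\tilde{\mathsf{L}}}
\allowdisplaybreaks

\begin{document}
\title{Testing Dependency of Unlabeled Graphs with Arbitrary Weights:\\ The Strong Detection Threshold and the Limiting Risk}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the problem of deciding whether two edge-weighted graphs on $n$ vertices are independent, or are dependent through an unknown vertex permutation. The joint law of two matched weights is arbitrary and may vary with $n$. We determine the sharp threshold for strong detection (vanishing error). Three tests suffice: a sum test, a tree test and a scan test. If the conditions for all three fail, then no test achieves strong detection once any fixed fraction of the weights is resampled. The threshold of the tree test depends on the whole singular spectrum of the likelihood kernel. It equals Otter's constant $0.338\ldots$ for a kernel of rank one, and approaches $1/e$ as the spectrum becomes diffuse. For graphs of bounded mean degree with arbitrary edge features, we also find the exact limit of the minimax risk below the threshold. It is the risk of an explicit experiment with a Gaussian part indexed by trees and a Poisson part made of cycles, and polynomial-time tests approach it.
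\end{abstract}

\section{Introduction}

Data on the same population are often released without common identifiers. Before trying to align two such data sets, one should ask whether they are dependent at all. Paslev and Huleihel \cite{PH} studied this question for databases with general distributions, and expressed their lower bounds through the eigenvalues of the likelihood kernel. They asked whether this approach can solve the problem in which data are attached to \emph{pairs} of users. This is the problem of testing dependency of unlabeled graphs with general edge weights, posed by Wu, Xu and Yu \cite{WXY}.

Sharp answers are known in three cases, and they look unrelated. For Gaussian weights and dense Erd\H{o}s--R\'enyi graphs, the threshold is a mutual information of $2\log n/n$ per edge \cite{WXY}. For edge density $n^{-a}$, Ding and Du \cite{DD} showed that it is governed by the densest subgraph. For two copies of $G(n,c/n)$ subsampled with probability $s$, it is $s^2=\min\{1/c,\alpha\}$, where $\alpha\approx0.338$ is Otter's constant \cite{Otter}. Here the tree test is due to Mao, Wu, Xu and Yu \cite{MWXY}, and the converse to Feng \cite{Feng}. For general weights, Oren-Loberman, Paslev and Huleihel \cite{OPH} extended the first answer to a class of regular laws. Their converse needs the $\chi^2$-information per edge to be $O(\log n/n)$, which excludes the other two cases.

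In this paper, we find the strong detection threshold with no regularity assumption on the weights. Our main concern is the regime in which the $\chi^2$-information per edge is of constant order. There one can beat random guessing by comparing histograms, and the questions are whether the risk vanishes and, if not, what it converges to. We answer the first through a spectral version of Otter's constant. We answer the second for sparse graphs with any fixed law of edge features. To our knowledge, the limiting risk was not known even for Erd\H{o}s--R\'enyi graphs.

The converse uses the conditional second moment method, orbit decomposition and pseudoforests of \cite{WXY}, and a density constraint as in \cite{DD}. For sparse Bernoulli weights, the excess second moment of an orbit comes from one configuration, in which all its edges are present. For a general law, the likelihood ratio takes values on every scale and one orbit can mix them. We bound the mass of mixed orbits with geometric decay in their length (Lemma~\ref{lem:orbit}). We then transfer the density constraint to the quotient by the permutation (Lemma~\ref{lem:transfer}), where all cycle lengths can be counted together.

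We mention some other related work. The database problem was analyzed through the cycle index of the symmetric group by Bai and Hsing \cite{BH}, whose conjecture was proved in \cite{JWX}. The likelihood ratio of unmarked correlated Galton--Watson trees was diagonalized in \cite{GMS}, and Section~\ref{sec:limit} uses a marked version of that diagonalization. That section also follows the small subgraph conditioning method of Robinson and Wormald, as developed in \cite{Janson}. Detection among several Gaussian graphs is treated in \cite{AH}.

\paragraph{Notation.} Let $E=\binom{[n]}2$, $N=|E|$ and $(n)_v=n!/(n-v)!$. We write $e\subset S$ if both ends of the edge $e$ lie in $S$, and $v(H),e(H)$ for the numbers of vertices and edges of $H$. A \emph{pseudoforest} is a graph with at most one cycle in each component. Let $\calP$ be the set of unlabeled pseudoforests without isolated vertices, including the empty graph. The letter $C$ denotes constants that do not depend on $n$, on permutations, or on summation indices. Inequalities are meant for large $n$, and w.h.p.\ means with probability $1-o(1)$.

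\section{Setup and Learning Problem}

\paragraph{Setup.} Let $P=P_n$ be a known law on a product of two standard Borel spaces, which may also depend on $n$. Let $P_X,P_Y$ be its marginals and $Q=P_X\times P_Y$. We observe $(X_e)_{e\in E}$ and $(Y_e)_{e\in E}$, and test
\[
\calH_0:\ (X_e,Y_e)\stackrel{\mathrm{i.i.d.}}{\sim}Q
\qquad\text{against}\qquad
\calH_1:\ (X_e,Y_{\pi(e)})\stackrel{\mathrm{i.i.d.}}{\sim}P\ \text{ for some }\pi\in\mathbb S_n .
\]

\paragraph{Learning problem.} The risk $\s R(\phi)$ of a test is its Type-I error plus its worst-case Type-II error, and $\s R^\star=\inf_\phi\s R(\phi)$. By symmetry, $\s R^\star=1-d_{\s{TV}}(\mathbb P_0,\mathbb P_1)$, where $\pi$ is uniform under $\mathbb P_1$. We write $\E_0,\E_1$ for the corresponding expectations.

\begin{definition}
Strong detection is possible if $\s R^\star\to0$, and impossible if $\liminf\s R^\star>0$.
\end{definition}

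\section{Main Results}

Let $L=\mathrm dP/\mathrm dQ$, with $L=\infty$ on the singular part of $P$. A kernel $K(x,y)$ acts from $L^2(P_Y)$ to $L^2(P_X)$. We write $\|K\|$ for its operator norm, $\|K\|_p$ for its norm in $L^p(Q)$, and
\[
t_k(K)=\s{trace}\big((KK^*)^k\big)=\E_{Q^{\otimes k}}\prod_{i\in\mathbb Z/k\mathbb Z}K(X_i,Y_i)K(X_i,Y_{i+1}).
\]
Put $B_\eps=L\,\Ind\{n^{1-\eps}<L\le n^{1+\eps}\}$ and $\ell=\log(L\wedge n)/\log n$. Let $(\ell_e)_{e\in E}$ be i.i.d.\ copies of $\ell$ under $P$. The threshold is described by
\begin{align*}
D&=\lim_n\E_P\big[(L\wedge n^2)\Ind\{L>\sqrt n\}\big],\\
\tau_k&=\lim_{\eps\downarrow0}\lim_nt_k(B_\eps),\qquad k\ge1,\\
\Lambda(x)&=\lim_n\E\max_{|S|\ge xn}\frac1{|S|}\sum_{e\subset S}\ell_e,\qquad 0<x\le1 .
\end{align*}
We also use $\lambda=\lim_{\eps\downarrow0}\lim_nnP(L>n^{1-\eps})$, and the limit $\rho$ of the maximal correlation of $P$. We take $x$ and $\eps$ rational and assume that the limits in $n$ exist in $[0,\infty]$. This always holds along a subsequence. The limits in $\eps$ are monotone, and $\tau_k\le\tau_1^k\le D^k$.

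For a nonnegative sequence $\tau$, let $(R_j)_{j\ge1}$ be the least solution in $[1,\infty]$ of the system below, and define $\Theta=\Theta(\tau)$ from it:
\begin{equation}\label{eq:theta}
R_j=\exp\Big(\sum_{k\ge1}\frac{\tau_{jk}R_{jk}}k\Big),\qquad
\Theta=\tau_1\exp\Big(1+\sum_{k\ge2}\frac{\tau_kR_k}k\Big).
\end{equation}
For a kernel of rank one, $\tau_k=\tau_1^k$ and \eqref{eq:theta} is P\'olya's equation for rooted trees, so $\Theta=1$ at $\tau_1=\alpha$. If $\tau_k=0$ for $k\ge2$, then $\Theta=e\tau_1$. By monotonicity, $\Theta<1$ whenever $\tau_1<\alpha$, and $\Theta>1$ whenever $\tau_1>1/e$. In between, the whole spectrum matters.

\begin{theorem}[Strong detection lower bound]\label{th:LB}
Suppose that $D<\infty$, $\Theta<1$, $\Lambda(x)<1$ for all $x$, $\lambda<1$ and $\rho<1$. Then strong detection is impossible. If also $D=0$, then $\s R^\star\to1$.
\end{theorem}

We next present the tests. As in \cite{PH}, we center a kernel in both variables:
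\[
\overline K(x,y)=K(x,y)-\E_{P_Y}K(x,Y)-\E_{P_X}K(X,y)+\E_QK.
\]
For a graph $H$ and an integer $m\ge1$, let
\[
W_H(\tau)=\frac1{|\Aut H|}\sum_{a\in\Aut H}\ \prod_{O}\tau_{|O|},\qquad Z_m(\tau)=\sum_TW_T(\tau),
\]
where $O$ ranges over the orbits of $a$ on edges, and $T$ over unlabeled trees with $m$ edges. Put $K=(L\wedge n^2)\Ind\{L>\sqrt n\}$, fix $\eps<1/(2m)$, and define
\begin{align*}
\phi_{\s{sum}}&=\Ind\Big\{\frac1N\sum_{e,f\in E}\overline K(X_e,Y_f)\ge\tfrac12\E_PK\Big\},\\
\phi_{\s{tree},m}&=\Ind\Big\{\frac1{(n)_{m+1}}\sum_{T,\varphi}\prod_{e\in T}\overline{B_\eps}(X_e,Y_{\varphi(e)})\ge\tfrac12Z_m\big(t(B_\eps)\big)\Big\},\\
\phi_{\s{scan}}&=\Ind\Big\{\max_{S,\varphi}\ n^{-|S|}\prod_{e\subset S}(L\wedge n)(X_e,Y_{\varphi(e)})\ge4^n\Big\}.
\end{align*}
Here $t(\cdot)=(t_k(\cdot))_{k\ge1}$, $T\subset E$ ranges over trees with $m$ edges, and $\varphi$ ranges over injections into $[n]$ of the vertices of $T$, or of $S\subset[n]$. The last two tests adapt those of \cite{MWXY} and \cite{DD} to general kernels.

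\begin{theorem}[Strong detection upper bounds]\label{th:UB}
Strong detection is possible in each of the following cases.
\begin{enumerate}
\item $D=\infty$. Then $\s R(\phi_{\s{sum}})\to0$.
\item $D<\infty$ and $\Theta>1$. Then $\limsup_n\s R(\phi_{\s{tree},m})\le12/Z_m(\tau)$, and $\sup_mZ_m(\tau)=\infty$.
\item $\Lambda(x)>1$ for some $x$. Then $\s R(\phi_{\s{scan}})\to0$.
\end{enumerate}
\end{theorem}

The two theorems leave only the critical boundary undecided. To make this precise, let $P^t=tP+(1-t)Q$. This is the law obtained by resampling each weight of the second graph with probability $1-t$.

\begin{theorem}[Sharpness]\label{th:sharp}
Suppose that $P$ satisfies none of the three conditions of Theorem~\ref{th:UB}. Then, for every fixed $t<1$, strong detection is impossible for $P^t$.
\end{theorem}

\begin{example}[Sparse graphs with edge features]\label{ex:sparse}
Fix finite measures $\mu,\nu$ on two feature spaces, and a measure $\kappa$ on their product whose marginals are at most $\mu$ and $\nu$. Add a symbol $\circ$, meaning ``no edge'', to both spaces. Let $P_n$ equal $\kappa/n$ where both edges are present, and have marginals $\mu/n$ and $\nu/n$ off $\circ$.

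Then $D=\infty$ unless $\kappa$ has a density $\calL\in L^2(\mu\times\nu)$. If it does, then $L=n\calL$ where both edges are present, and $L\le1+O(1/n)$ elsewhere. Hence $\lambda$ is the mass of $\kappa$, $\tau_k=\s{trace}((\calL\calL^*)^k)$, and $\rho^2\le\tau_1=D$. The common edges form $G(n,\lambda/n)$. If $\lambda<1$, every set of linear size meets linearly many tree components, so $\Lambda(x)<1$. If $\lambda>1$, the giant component gives $\Lambda(x)>1$ for small $x$. The threshold is therefore
\[
\max\{\lambda,\Theta\}=1 .
\]
For instance, subsample $G(n,c/n)$ twice with probability $s$, and let each edge carry $d$ features distributed as in \cite{PH}, with eigenvalues $\lambda_0=1,\lambda_1,\ldots$ Then $\lambda=cs^2$ and $\tau_k=s^{2k}(\sum_i\lambda_i^{2k})^d$. The case $d=0$ is the theorem of \cite{Feng}.
\end{example}

For this model we can also compute the risk below the threshold. For an unlabeled graph $H$, let $\calL_H$ be the restriction of $\calL^{\otimes e(H)}$, with one factor per edge, to the $\Aut H$-invariant functions. The \emph{limit experiment} has two independent parts.
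\begin{itemize}
\item \emph{Trees.} List the nonzero singular values of all $\calL_T$, over unlabeled trees $T$ with at least one edge, as $s_1,s_2,\ldots$ One observes independent bivariate normal pairs with standard marginals. The $i$th pair has correlation $0$ under $\calH_0$ and $s_i$ under $\calH_1$.
\item \emph{Cycles.} Let $\mathfrak m_0,\mathfrak m_1$ be the limits of $nQ_n,nP_n$ off $(\circ,\circ)$. Under $\calH_i$, draw a Poisson process of cycles with marked edges, with intensity $\mathfrak m_i^{\otimes k}/(2k)$ on cycles of length $k\ge3$. From each cycle vertex grow an independent Galton--Watson tree, in which the marks of the edges to the children of a vertex form a Poisson process of intensity $\mathfrak m_i$. Each coordinate of the marks defines a weighted graph. For each of these two graphs separately, one observes the components that contain a cycle, up to isomorphism.
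\end{itemize}
Let $\s R_\infty$ be the optimal risk in this experiment.

\begin{theorem}[Limiting risk]\label{th:limit}
In Example~\ref{ex:sparse}, suppose that $\calL\in L^2(\mu\times\nu)$, $\lambda<1$ and $\Theta<1$. Then $\s R^\star\to\s R_\infty$. For every $\eta>0$, a test based on finitely many tree and cycle statistics, each computable in polynomial time, has risk at most $\s R_\infty+\eta+o(1)$.
\end{theorem}

Evaluating a fixed function of the features counts as one step. For Erd\H{o}s--R\'enyi graphs, the tree part has one pair of correlation $s^{e(T)}$ for each unlabeled tree $T$.

\section{Proofs of Lower Bounds}

We restrict the likelihood ratio to a typical event, and show that its second moment is essentially a sum over $\calP$.

\subsection{Auxiliary lemmata}

\begin{lemma}\label{lem:theta}
Let $\tau_k\le\tau_1^k<\infty$. If $\Theta>1$, then $\sup_mZ_m(\tau)=\infty$. If $\Theta<1$, there is $\zeta>0$ such that $\sup_jR_j(\tau')\le C$ for all nonnegative $\tau'$ with $\sum_k|\tau'_k-\tau_k|\le\zeta$.
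\end{lemma}
\begin{proof}
Let $\psi=\sum_{k\ge2}\tau_kR_k/k$. Then $R_1$ is the least solution of $R=e^{\psi+\tau_1R}$. It is finite if and only if $\Theta\le1$, and in that case it is at most $e^{\psi+1}$.

The cycle index equation for rooted trees \cite{BLL} states that $R_1=\sum_TW_T(\tau)$, where the sum is over unlabeled rooted trees and automorphisms fix the root. Those with $m$ edges contribute at most $(m+1)Z_m$. If $\Theta>1$, monotone convergence gives $z<1$ with $\Theta((z^k\tau_k)_k)>1$. Thus $\sum_m(m+1)z^mZ_m=\infty$, and $Z_m$ is unbounded.

If $\Theta<1$, then $\tau_1<1/e$ and $\sum_{k\ge2}\tau_k<1/4$. Whenever $\sum_{k\ge2}\tau'_k\le1/4$, the equations for $j\ge2$ define a sup-norm contraction of $[1,2]^{\mathbb N}$ with constant $\sqrt e/4$, which is Lipschitz in $\tau'\in\ell^1$. So $\psi$ and $\Theta$ are continuous at $\tau$, and the claim follows.
\end{proof}

Define
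\[
I=\E_P\log(L\wedge n),\qquad b=\log(L\wedge3),\qquad u=\ell-\frac b{\log n}\in[0,1],\qquad g=\frac{\E_Pb}{\log n}.
\]
Note that $\Lambda(1)=\lim nI/(2\log n)$. For $3\le y\le n$,
\[
I\ge\E_P\log(L\wedge y)=\int_{L\le y}(L\log L-L+1)\,\mathrm dQ+(\log y-1)P(L>y)+Q(L>y).
\]
All three terms are nonnegative, and $z\log z-z+1\ge(z-1)^2/(2\max\{z,1\})$. It follows that
\begin{equation}\label{eq:basic}
\begin{gathered}
0\le g,\ \E_Pu\le\frac I{\log n},\qquad P(L>y)\le\frac I{\log y-1},\qquad\int_{L\le y}(L-1)^2\mathrm dQ\le2yI,\\
\E_Pe^b\le1+CI,\qquad \E_P\big[b^2e^{|b|/2}\big]\le CI .
\end{gathered}
\end{equation}
Below, $(L_e)_{e\in E}$ is an array of values of $L$, and $\ell_e,u_e,b_e$ are computed from $L_e$.

\begin{lemma}\label{lem:conc}
Let $(L_e)$ be i.i.d.\ under $P$. The maximum that defines $\Lambda(x)$ has variance at most $CI/(x^2\log n)$. If $\Lambda(1)<\infty$, then w.h.p.
\begin{equation}\label{eq:drift}
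\Big|\sum_{e\subset S}\frac{b_e}{\log n}-g\binom{|S|}2\Big|\le\frac{Cn}{\sqrt{\log n}}\qquad\text{for all }S\subset[n].
\end{equation}
\end{lemma}
\begin{proof}
The maximum is $(xn)^{-1}$-Lipschitz in each $\ell_e$, and $\E_P\ell^2\le CI/\log n$ by \eqref{eq:basic}. The Efron--Stein inequality gives the first claim. Also, $\E_Pe^{z(b-\E_Pb)}\le e^{Cz^2I}$ for $|z|\le1/2$. Apply Chernoff's bound with $z=\pm(\log n)^{-1/2}$, and take a union bound over the $2^n$ sets.
\end{proof}

For the rest of this section, assume the hypotheses of Theorem~\ref{th:LB}. In particular, $I=O(\log n/n)$. Choose $\eps_0\in(0,1/2]$ and $\lambda'\in(0,1)$ with $nP(u>1-\eps_0)\le\lambda'$. For a small $\eps>0$, put
\[
\beta=1-\eps,\qquad\delta=\eps/4 .
\]
Call a value of $L$ \emph{light} if $u\le\delta$, \emph{red} if $u>1-\eps_0$, \emph{heavy} if $u\ge\beta$, and \emph{huge} if $L>n^{1+\eps}$. Huge values are heavy, and heavy values are red. An array is \emph{typical} if the following hold.
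\begin{enumerate}
\item[(T1)] The red edges form a pseudoforest on $[n]$, and any $c\ge1$ of its components contain at most $C_1c\log(en/c)$ vertices.
\item[(T2)] For all $S$, \ $\sum_{e\subset S}(u_e\wedge\beta)+g\binom{|S|}2\Ind\{|S|>\sqrt n\}\le\beta|S|$.
\item[(T3)] For all $S$, \ $\sum_{e\subset S}\big(\Ind\{e\text{ red}\}+\frac\eps2\Ind\{e\text{ huge}\}\big)\le|S|$.
\item[(T4)] The inequality \eqref{eq:drift} holds.
\item[(T5)] $L_e\le n^2$ for all $e$.
\end{enumerate}

\begin{lemma}\label{lem:typical}
For every $\eta>0$ there is $C_1$ such that, for all sufficiently small $\eps$, an i.i.d.\ array under $P$ satisfies (T1)--(T4) with probability at least $1-\eta-o(1)$.
\end{lemma}
\begin{proof}
We use standard facts on $G(n,p)$ with $np\le\lambda'<1$ \cite[Ch.~5]{JLR}. It is w.h.p.\ a pseudoforest with components of size $O(\log n)$. The union $U$ of its unicyclic components has bounded expected size. The size of the component of a given vertex has a bounded exponential moment of some order $z_0>0$.

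By Markov's inequality, with probability at least $1-\eta-o(1)$ the red graph has $|U|\le C$ and $\sum_ie^{z_0|V_i|}\le Cn$, where the $V_i$ are its components. Jensen's inequality gives (T1). Condition on such a red graph. The remaining $u_e$ are i.i.d.\ in $[0,1-\eps_0]$, with mean at most $C/n$.

Let $S'$ be the union of $U$ and $d$ tree components. We claim that, for a small fixed $x$, w.h.p.\ all such sets with $d\le xn$ satisfy
\begin{equation}\label{eq:local}
\sum_{e\subset S',\ e\text{ not red}}u_e\le(1-\eps_0/2)d .
\end{equation}
For $d=0$ this holds because $P(u>0)=o(1)$. For $d\ge1$ take $z=(1+\eps_0)\log(n/d)$. By convexity, $\E e^{zu_e}\le1+(C/n)(n/d)^{1-\eps_0^2}$. Since $|S'|\le Cd\log(en/d)$, the product of these moments over $e\subset S'$ is at most $e^{Cd}$. Also $(1+\eps_0)(1-\eps_0/2)\ge1+\eps_0/4$. The failure probability is therefore at most
\[
\sum_{1\le d\le xn}\binom nde^{Cd}(d/n)^{(1+\eps_0/4)d}\le\sum_{1\le d\le xn}\big(C(d/n)^{\eps_0/4}\big)^d,
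\]
which is $o(1)$ for small $x$. Decrease $x$ so that also $g\binom{|S'|}2\le\eps_0d/4$ for $1\le d\le xn$.

Now let $\eps\le\eps_0/4$ satisfy $\beta>\Lambda(x)$. If $|S|\le xn$ and $S$ meets $d$ tree components, then $S$ spans at most $|S|-d$ red edges. Moreover $d\ge1$ if $|S|>\sqrt n$. So \eqref{eq:local} gives (T2) for $S$. For $|S|\ge xn$, (T2) follows from Lemma~\ref{lem:conc}, as does (T4).

For (T3), add independent edges to the red graph to obtain $G(n,\lambda'/n)$. Since $P(L>n^{1+\eps})\le Cn^{-1-\eps}$, its edges are huge independently with probability at most $Cn^{-\eps}$. Thus w.h.p.\ its unicyclic components have no huge edge, and each tree component has at most $2/\eps$ of them. This implies (T3).
\end{proof}

\subsection{A bound on the second moment}

Let
\[
\tL=\E_\pi\Big[\prod_eL(X_e,Y_{\pi(e)})\ \Ind\big\{(L(X_e,Y_{\pi(e)}))_e\text{ is typical}\big\}\Big].
\]
Then $\tL\,\mathrm d\mathbb P_0\le\mathrm d\mathbb P_1$, and $\E_0\tL$ is the probability that an i.i.d.\ array is typical. Moreover $\E_0\tL^2=\E_\sigma M(\sigma)$ for uniform $\sigma\in\mathbb S_n$, where
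\[
M(\sigma)=\E_0\Big[\prod_eL(X_e,Y_e)L(X_e,Y_{\sigma(e)})\ \Ind\{\text{both arrays are typical}\}\Big].
\]
By (T5), we may replace $L$ by $A+B$, where
\[
A=L\,\Ind\{u\le\delta\},\qquad B=L\,\Ind\{u>\delta,\ L\le n^2\}.
\]
The kernel $A+B$ integrates to at most one in each variable. Put $A_0=A-1$. By \eqref{eq:basic},
\begin{equation}\label{eq:AB}
\|B\|_1\le C/n,\qquad\|A_0\|_2^2\le Cn^{\delta-1}\log n,\qquad\|B\|_2^2\le D+o(1).
\end{equation}
For $f,f'\ge0$ we have $\langle f,Bf'\rangle\le\s{cov}_P(f,f')-\langle f,A_0f'\rangle$. As $B\ge0$, this gives $\|B\|+\|A_0\|_2\le\rho_1$, where $\rho_1=(1+\rho)/2$. Fix $\gamma\in(\rho_1^{2/3},1)$. Then
\begin{equation}\label{eq:dom}
t_k(B_\eps)\le t_k(B)\le4(D+1)\gamma^k .
\end{equation}

An orbit $O$ of $\sigma$ on $E$, of length $k$, contributes $2k$ factors to $M(\sigma)$. They depend only on $(X_e,Y_e)_{e\in O}$. The \emph{mass} of an event in these variables is the integral over it of the product of the $2k$ factors. We give each outcome on $O$ one of three types.
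\begin{itemize}
\item It is \emph{heavy} if all factors are heavy. A heavy outcome is \emph{huge} if some factor is huge, and \emph{ordinary} otherwise.
\item It is \emph{null} if at least three factors are light, or if $k=1$ and its two equal factors are light.
\item Otherwise it is \emph{medium}. Its \emph{level} $a$ is $\max\{\delta/2,\min u\}$, rounded down to a multiple of $1/\log n$, where the minimum is over the factors.
\end{itemize}
Levels lie in $[\delta/3,\beta]$. In a medium outcome at least half of the factors are not light, so the average of $u\wedge\beta$ over the factors is at least $a$. The heavy mass is at most $t_k(B)$, and the ordinary heavy mass is at most $t_k(B_\eps)$.

\begin{lemma}\label{lem:orbit}
The medium outcomes of level $a$ have mass at most $C\gamma^kn^{a-1}$. The null outcomes have mass at most $1+C\gamma^k/n$ if $k\ge2$, and at most $1+\|A_0\|_2^2$ if $k=1$.
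\end{lemma}
\begin{proof}
The $2k$ factors form a cycle on $2k$ independent variables. Since $\|B1\|_2^2$ and $\|B^*1\|_2^2$ are at most $\|B\|_1$, a path of $q\ge1$ consecutive factors $B$ has integral at most
\begin{equation}\label{eq:path}
\|B\|_1\|B\|^{(q-2)_+}\le C\rho_1^q/n .
\end{equation}
In a medium outcome of level $a$, some factor is at most $3en^a$. There are at most $Ck^3$ choices for its position and the positions of the light factors. Replace it by this bound. A path remains, with at most two factors $A$, so it contains a run of $q\ge\max\{1,(2k-3)/3\}$ factors $B$. Integrate from both ends up to this run and use \eqref{eq:path}. This proves the first claim.

For $k=1$, the null mass is $\|A\|_2^2\le1+\|A_0\|_2^2$. Let $k\ge2$. The operator $A+B$ has norm at most one, and differs from $A_0+B$ by an operator of rank one. By interlacing of singular values, the total mass satisfies
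\[
t_k(A+B)\le1+t_k(A_0+B).
\]
Expand the last trace by choosing $A_0$ or $B$ in each position. A term with $i\ge3$ factors $A_0$ is at most $\|A_0\|_2^i\|B\|^{2k-i}$. These terms sum to at most $(2k)^3\|A_0\|_2^3\rho_1^{2k-3}\le C\gamma^k/n$.

In the other terms use $y-1\le y$ and $(y-1)(y'-1)\le yy'+1$ for $y,y'\ge0$. Each term is then at most the same term with $A$ in place of $A_0$, plus, if $i=2$, the integral of two disjoint $B$-paths of total length $2k-2$. By \eqref{eq:path}, these extra integrals sum to at most $C\gamma^k/n$. The terms with at most two factors $A$ sum to exactly the non-null mass. Subtracting that mass proves the claim.
\end{proof}

Call the cycles of $\sigma$ on $[n]$ \emph{nodes}. Two nodes of lengths $l,l'$ are joined by $\gcd(l,l')$ orbits, each of length $\mathrm{lcm}(l,l')$. A node of length $l$ contains $\lfloor(l-1)/2\rfloor$ orbits of length $l$ and, if $l$ is even, one \emph{half-orbit} of length $l/2$. From now on, medium outcomes on half-orbits are counted as null. Let $F$ be the set of fixed points of $\sigma$. By Lemma~\ref{lem:orbit}, the null mass of $O$ is at most $1+\xi_O$, where
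\begin{equation}\label{eq:xi}
\xi_O=\begin{cases}Cn^{-\eps/2}\gamma^{|O|}&\text{if $O$ is a half-orbit},\\ Cn^{\delta-1}\log n&\text{if $O$ is an edge inside $F$},\\ C\gamma^{|O|}/n&\text{otherwise.}\end{cases}
\end{equation}
Call $\sigma$ \emph{large} if $|F|>n^{1-2\delta}$, and \emph{small} otherwise.

A \emph{pattern} $J$ is a set of orbits, each labeled ordinary heavy, huge heavy, medium with a level $a_O$, or \emph{free}. Its weight $w(J)$ is the product of the masses of the prescribed types, with a factor $\xi_O$ for each free orbit. It is \emph{feasible} if its heavy and medium orbits, with their labels, are exactly those of some outcome in which both arrays are typical.

The nodes of $J$ are those met by its orbits, together with all fixed points when $\sigma$ is large. Let $r$ be their number, $v$ their total length, and $j$ the number of medium orbits. The heavy orbits define a multigraph on these nodes. We call its connected components the \emph{components} of $J$, and let $c$ be their number.

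\begin{lemma}\label{lem:transfer}
Every feasible pattern has the following properties.
\begin{enumerate}
\item The union of its heavy orbits is a pseudoforest, and $r\le C_1c\log(en/c)$.
\item $\sum_Oa_O\le\beta c$, so $j\le3c/\delta$. If $\sigma$ is large, every outcome as in the definition of feasibility satisfies
\begin{equation}\label{eq:budget}
\sum_Oa_O+\sum_{e\subset F,\ e\text{ light}}u_e+g\binom{|F|}2\le\beta c .
\end{equation}
\item For any $k_0$, each component has at most $8k_0/\eps$ huge orbits of length at most $k_0$.
\end{enumerate}
\end{lemma}
\begin{proof}
The union of the heavy orbits is red. Over each component of $J$, choose one connected component of this union, viewed as a graph on the vertices of the nodes. By invariance under $\sigma$, it meets every node of that component of $J$. The chosen sets have at least $r$ vertices in total and lie in at most $c$ red components. So (T1) gives the first claim.

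For $z\in(0,1)$, let $S_z$ be the union of the nodes of $J$ of length at most $1/z$. Then $\int_0^1|S_z|\,\mathrm dz=r$. Apply (T2) to $S_z$, integrate over $z$, and average over the two arrays. This gives
\[
\sum_O\frac{|O|}{l(O)}\,\bar u_O+g\binom{|F|}2\Ind\{\sigma\text{ large}\}\le\beta r .
\]
Here the sum is over all orbits on the nodes of $J$, $l(O)$ is the largest length of a node met by $O$, and $\bar u_O$ is the average of $u\wedge\beta$ over the factors of $O$. The ratio $|O|/l(O)$ is $1/2$ for half-orbits and at least one otherwise. At least $r-c$ heavy orbits join distinct nodes, and they have $\bar u_O=\beta$. This proves the second claim.

Apply the same integration to (T3) on one component with $q$ nodes. The red indicators contribute at least $q-1$, and a huge orbit contributes at least $\eps/(8|O|)$ more. The total is at most $q$, which gives the third claim.
\end{proof}

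The expected number of ordered tuples of distinct nodes with lengths $l_1,\ldots,l_r$ is at most $1/(l_1\cdots l_r)$. This explains the weights in the next lemma.

\begin{lemma}\label{lem:count}
Fix $\theta\in(0,1)$, and let $\tau'\ge0$ satisfy $\sup_jR_j(\tau')\le C$ and $\sup_kk\tau'_k\le C$. Given $q$ nodes with lengths $l=(l_1,\ldots,l_q)$, let $\Omega(l)$ be the sum of $\prod_O\tau'_{|O|}$ over the sets of orbits on these nodes that connect them and whose union is a pseudoforest. Then
\[
\frac1{q!}\sum_l\Omega(l)\prod_{i=1}^q\frac{\theta^{l_i}}{l_i}\le Cq^7\theta^q .
\]
\end{lemma}
\begin{proof}
Call a rooted tree of nodes and orbits \emph{descending} if the length of each child is a multiple of that of its parent. We claim that each set in the sum consists of at most two descending trees that partition the nodes, and at most three further orbits.

Repeatedly delete a node whose vertices have degree one, with their neighbors in another node. Its length is a multiple of the length of that node. If one node remains, its vertices have degree at most two, and the claim holds. Otherwise, the remaining pseudoforest has minimum degree at least two, so it is $2$-regular. Each remaining node then meets at most two orbits. Hence the nodes lie along a path $i_1,\ldots,i_p$, with at most two orbits off the path. An interior node gets degree one from each of its two orbits, so its length is a multiple of the lengths of its neighbors. Thus $i_1,\ldots,i_{p-1}$ is descending, and we take $i_p$ as a second root. Restoring the deleted nodes proves the claim.

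A child of length $kl$ has weight $1/(kl)$, and can be joined to a parent of length $l$ by $l$ orbits. By \eqref{eq:theta}, the exponential generating function of descending trees below a root of length $l$, without the factors $\theta^{l_i}$, is therefore $R_l(\tau')$. So descending trees with $q$ nodes have total weight at most $\theta^{q-1}\sum_l\theta^lR_l(\tau')/l\le C\theta^q$. Pairs of trees have weight at most $Cq\theta^q$. Each further orbit costs a factor of at most $Cq^2$.
\end{proof}

\begin{lemma}\label{lem:second}
Fix $\eta>0$. If $\eps$ is small enough, there are $C<\infty$ and $\theta<1$ such that, for every fixed $m$,
\[
\E_0\tL^2\le\sum_{H\in\calP,\ v(H)\le m}W_H\big(t(B)\big)+C\theta^m+o(1).
\]
\end{lemma}
\begin{proof}
\emph{Expansion into patterns.} Split $M(\sigma)$ according to the types of the orbits, and expand $\prod(1+\xi_O)$ over the null ones. For small $\sigma$ we get $M(\sigma)\le\sum_Jw(J)$, where the sum is over feasible patterns.

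For large $\sigma$, we first integrate the light edges inside $F$ jointly. On them $L^2\,\mathrm dQ=n^ue^b\,\mathrm dP$, and \eqref{eq:budget} bounds $\sum u_e$. By \eqref{eq:basic}, the integral of $\prod e^{b_e}$ is at most $n^{Cr^2/n}$. On the typical event it is also at most $n^{g\binom{|F|}2+Cn/\sqrt{\log n}}$, by (T4) and because $b_e>0$ on edges that are not light. Next, $\min\{r^2/n,n/\sqrt{\log n}\}=o(c)$ uniformly. Indeed, if $c\le n/(\log n)^{1/4}$ this follows from Lemma~\ref{lem:transfer}(1), and otherwise it is immediate. Adding free orbits cannot decrease $c$. Hence
\begin{equation}\label{eq:large}
M(\sigma)\le\sum_Jw(J)\,n^{(\beta+o(1))c-\sum a_O},
\end{equation}
where the sum is over feasible patterns with no free orbit inside $F$.

\emph{Choice of constants.} Take $\zeta$ from Lemma~\ref{lem:theta}, and define
\[
\tau'_k=\theta^{-4k}\big(t_k(B_\eps)+\zeta_kt_k(B)\big),\qquad\zeta_k=\begin{cases}\zeta',&k\le k_0,\\1,&k>k_0.\end{cases}
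\]
By \eqref{eq:dom} and dominated convergence, we can choose $\eps$ and $\zeta'$ small, $k_0$ large, and $\theta\in(\gamma^{1/4},1)$ close to one, so that $\sum_k|\tau'_k-\tau_k|\le\zeta$ for large $n$.

Let $w'(J)=w(J)\,\theta^{v}\prod_{O\in J}\theta^{-4|O|}$. An orbit meets nodes of total length at most $2|O|$. So $w'\ge\theta^{-v}w$ for small $\sigma$. For large $\sigma$ we have $w'\ge\theta^cw$, since at most $c$ fixed points meet no orbit of $J$.

\emph{Summation.} We bound $\E_\sigma\sum_Jw'(J)$ for given $r,c,j$, one kind of orbit at a time.
\begin{itemize}
\item By Lemma~\ref{lem:transfer}(3), multiplying the mass of each huge orbit of length at most $k_0$ by $\zeta'$ costs a constant per component. The two heavy types then have combined weight at most $\tau'_k$. By Lemma~\ref{lem:count}, the nodes and heavy orbits contribute at most
\[
\frac1{c!}\sum_{q_1+\cdots+q_c=r}\ \prod_iCq_i^7\theta^{q_i}\le\frac{C^c}{c!}\theta^{r/2}.
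\]
\item The sum of $(\gamma\theta^{-4})^{|O|}$ over all orbits on $r$ nodes is at most $Cr^2$. So the medium orbits and their levels contribute at most $(Cr^2\log n)^j/j!$, times $n^{\sum a_O-j}$. Here $\sum a_O\le\beta\min\{c,j\}$.
\item By \eqref{eq:xi}, the free orbits contribute at most $\exp(Cr^2/n+o(r))\le\exp(Cc+o(r))$. We used that free edges inside $F$ occur only for small $\sigma$, where their total weight is at most $Cr|F|n^{\delta-1}\log n=o(r)$.
\end{itemize}
Now sum over $r$, using $\sum_r\theta^{r/4}r^{2j}\le C^{j+1}(j!)^2$. Small permutations give at most
\[
C\sum_{c\le n}\ \sum_{j\le3c/\delta}C^c(C\log n)^j\,\frac{j!}{c!}\,n^{\beta\min\{c,j\}-j}.
\]
For $j\le c$, the summand is at most $(Cn^{-\eps}\log n)^jC^{c-j}/(c-j)!$. For $j>c$, we have $j!/c!\le(3n/\delta)^{j-c}$, so it is at most $(C\log n)^{3c/\delta}n^{-\eps c}$. The sum is therefore bounded.

For large $\sigma$, Lemma~\ref{lem:transfer}(1) gives $c\ge n^{1-3\delta}$. Using $j!\le(3n/\delta)^j$, the same estimates bound the contribution of \eqref{eq:large} by
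\[
\sum_{c\ge n^{1-3\delta}}\frac{n^{(\beta+o(1))c}}{c!}\le\sum_{c\ge n^{1-3\delta}}n^{-(\eps-3\delta-o(1))c}=o(1).
\]

\emph{Conclusion.} For small $\sigma$, patterns with $v>m$ contribute at most $C\theta^m$. Patterns with $v\le m$ that have a medium or free orbit contribute $o(1)$, since such an orbit has total weight $o(1)$. The remaining patterns are $\sigma$-invariant pseudoforests. A graph $H$ has $(n)_{v(H)}/|\Aut H|$ copies, and $\sigma$ restricts to a given automorphism of a copy with probability $1/(n)_{v(H)}$. So the copies of $H$ contribute at most $W_H(t(B))$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:LB}}

Property (T5) has probability at least $e^{-D/2}-o(1)$. Take $\eta<e^{-D/2}$. Then $\E_0\tL$ is bounded below by Lemma~\ref{lem:typical}, and $\E_0\tL^2$ is bounded above by Lemma~\ref{lem:second}. By the Cauchy--Schwarz inequality,
\[
\s R^\star\ge\E_0[\tL\wedge1]\ge\frac{(\E_0\tL)^2}{\E_0\tL+\E_0\tL^2}=\Omega(1).
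\]
If $D=0$, then $t_k(B)\to0$ by \eqref{eq:AB}, so $\limsup\E_0\tL^2\le1$. Hence $\limsup\E_0(\tL-1)^2\le2\eta$. As $\eta$ is arbitrary, $\s R^\star\to1$. \qed

\section{Proofs of Upper Bounds}

We prove the three parts of Theorem~\ref{th:UB}. The tests are invariant under relabeling, so we take $\pi$ to be the identity.

\subsection{The sum test}

Let $\Delta=\E_PK\to\infty$. Since $K\le L$, we have $\|\overline K\|_2^2\le\|K\|_2^2\le\Delta$ and $|\overline K-K|\le2$. Under $\calH_0$, the statistic has mean zero and variance at most $\Delta$.

Under $\calH_1$, the part with $e=f$ has mean at least $\Delta-1$ and variance at most $2(n^2\Delta+4)/N$. The terms with $e\ne f$ are centered, and two of them are uncorrelated unless they involve the same set $\{e,f\}$. So that part has variance at most $2\Delta$. By Chebyshev's inequality, the risk is $O(1/\Delta)$.

\subsection{The tree test}

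Write $\s T$ for the statistic and $G=\overline{B_\eps}$. Since $D<\infty$, we have $\E_PB_\eps=\|B_\eps\|_2^2\le C$ and $\|B_\eps\|_1\le Cn^{\eps-1}$. Consequently,
\[
|G|\le Cn^{1+\eps},\qquad\|G\|_1\le Cn^{\eps-1},\qquad\E_P|G|\le C,\qquad\|G-B_\eps\|_2\to0,
\]
and $|G|$ integrates to at most $4$ in each variable. Under $\calH_0$, the terms $(T,\varphi)$ and $(T',\varphi')$ are orthogonal unless $T=T'$ and $\varphi(T)=\varphi'(T')$. Hence $\E_0\s T=0$ and
\[
\E_0\s T^2=Z_m(t(G))=Z_m(t(B_\eps))+o(1).
\]

Under $\calH_1$, consider a product of $p$ factors $G(X_e,Y_f)$ that involves $q$ distinct edges. We claim that
\begin{equation}\label{eq:links}
\E_1\Big|\prod G(X_e,Y_f)\Big|\le C_p\,n^{p-q+\eps p}.
\end{equation}
Regard each factor as a link between $e$ and $f$. By independence, we may assume that the links connect the $q$ edges. If $q=1$, bound all factors but one by $Cn^{1+\eps}$. If $q\ge2$, do this for the $p-q+1$ links outside a spanning tree. Then integrate out leaves until one link remains, which contributes $\|G\|_1$. This proves \eqref{eq:links}.

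\emph{Mean.} Only terms with $\varphi(T)=T$ have nonzero mean. Such a mean is the product of $\E_{P^{\otimes k}}\prod_iG(X_i,Y_{i+1})$ over the edge orbits of $\varphi$, where $k$ is the length of the orbit. Replacing $G$ by $B_\eps$ changes this factor by $O(\|B_\eps\|_1)$. Indeed, each centering term is bounded by one, has mean $\|B_\eps\|_1$, and breaks the cycle of links into paths. After the replacement the factor is at least $t_k(B_\eps)$, because $\mathrm dP\ge B_\eps\,\mathrm dQ$. Using \eqref{eq:links} for the other factors, we get
\[
\E_1\s T\ge Z_m(t(B_\eps))-O(n^{\eps m+\eps-1}).
\]

\emph{Variance.} In $\E_1\s T^2$, let $U$ be the union of $T,\varphi(T),T',\varphi'(T')$. By centering, a term vanishes unless each edge of $U$ lies in at least two of these four trees. So $U$ has at most two components. By \eqref{eq:links}, the terms with a given shape of $U$ sum to $O(n^{v(U)-e(U)-2+2\eps m})$. This is $o(1)$ unless $U$ consists of two disjoint trees, each occurring twice.

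There are three such pairings. The pairing $\varphi(T)=T$, $\varphi'(T')=T'$ gives at most $(\E_1\s T)^2$. The pairing $T=T'$, $\varphi(T)=\varphi'(T')$ gives at most $\E_0\s T^2$, because its variables have their null law. The third gives at most $\E_0\s T^2$ by the Cauchy--Schwarz inequality. Thus $\s{Var}_1\s T\le2\E_0\s T^2+o(1)$.

Since $\lim_nt_k(B_\eps)\ge\tau_k$, Chebyshev's inequality bounds the risk by $12/Z_m(\tau)+o(1)$. Lemma~\ref{lem:theta} completes the proof.

\subsection{The scan test}

Under $\calH_0$, each product has mean at most one, and there are at most $n^{|S|}$ injections for each $S$. So the Type-I error is at most $2^n4^{-n}$. Under $\calH_1$, Lemma~\ref{lem:conc} gives a constant $z>0$ and, w.h.p., a set $S$ with $\sum_{e\subset S}\ell_e\ge|S|+zn$. (If $\Lambda(1)=\infty$, use $x=1$ and $I\le\log n$.) The statistic is then at least $n^{zn}\ge4^n$. \qed

\section{Proofs of Sharpness and of the Limiting Risk}

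\subsection{Proof of Theorem~\ref{th:sharp}}

By assumption, $D<\infty$, $\Theta\le1$, and $\Lambda(x)\le1$ for all $x$. It suffices to check the hypotheses of Theorem~\ref{th:LB} along any subsequence on which the parameters of $P^t$ converge. We mark them by a superscript $t$. From $L^t=tL+1-t$ we get
\[
D^t\le D,\qquad\rho^t\le t,\qquad\lambda^t\le t\lambda,\qquad\tau_k^t\le t^{2k}\tau_k,\qquad\Theta^t\le t^2\Theta<1 .
\]

Suppose that $\lambda>1$, and fix $\lambda''\in(1,\lambda)$. For each $\eps$, the edges with $L_e>n^{1-\eps}$ contain a copy of $G(n,\lambda''/n)$. Its giant component has at least $xn$ vertices and at least $1+x$ edges per vertex, for some $x>0$ independent of $\eps$ \cite[Ch.~5]{JLR}. By \eqref{eq:drift} and $u,g\ge0$, we get $\Lambda(x)\ge(1+x)(1-\eps)>1$ for small $\eps$, a contradiction. Hence $\lambda^t<1$.

It remains to show that $\Lambda^t(x)<1$. Draw each pair from $P$, and with probability $1-t$ replace it by a fresh sample from $Q$. Given the new pair, it is the original with probability $p=tL/L^t$, and otherwise the original is an independent sample from $P$. If $L\le n$, convexity of $z\log z$ gives $\log L^t\le p\log L$. If $L>n$, then $1-p\le1/(tn)$. Therefore,
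\[
\E[\ell\mid\text{new pair}]\ge\ell^t+(1-p)\frac I{\log n}-\frac{\Ind\{L>n\}}{tn},
\]
where $\ell$ refers to the original pair and the right side to the new one. Sum this over the set $S$ that is optimal for the new array. We have $1-p\ge(1-t)/3$ when $L\le3$, and this fails for only $O(n\log n)$ edges in expectation. Thus
\[
\Lambda^t(x)\le\Lambda(x)-\tfrac13(1-t)x\Lambda(1).
\]
If $\Lambda(1)>0$, we are done. If $\Lambda(1)=0$, then \eqref{eq:drift} and $u,g\ge0$ give $\Lambda(x)\le\Lambda(1)/x=0$. \qed

\subsection{Proof of Theorem~\ref{th:limit}}\label{sec:limit}

Let $V=\sum_{H\in\calP}W_H(\tau)$. This is finite, by Lemma~\ref{lem:count} with $\tau'_k=\theta^{-2k}\tau_k$ and the count of copies at the end of Lemma~\ref{lem:second}. In Example~\ref{ex:sparse}, $t_k(B)\to\tau_k$ and (T5) holds w.h.p. So for every $\eta>0$, Lemmas~\ref{lem:typical} and~\ref{lem:second} give
\begin{equation}\label{eq:V}
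\liminf\E_0\tL\ge1-\eta,\qquad\limsup\E_0\tL^2\le V .
\end{equation}
We show that the limit experiment accounts for all of this second moment.

\paragraph{The limit experiment has second moment $V$.} Its null law is the product of the two marginals of its alternative law. So it suffices to show that the conditional expectation operator between the two sides has squared Hilbert--Schmidt norm $V$. The likelihood ratio $\s L_\infty$ then exists and has second moment $V$.

Suppose that two Poisson processes share a Poisson set of linked pairs with intensity $\kappa'$, and are otherwise independent. The variables $\mathcal E(f)=e^{-\int f}\prod_x(1+f(x))$, formed from the two processes, satisfy
\[
\E[\mathcal E(f)\mathcal E(f')]=\exp\int f(x)f'(y)\,\mathrm d\kappa'.
\]
They are the exponential vectors in the Fock space representation of a Poisson process \cite[Ch.~18]{LP}. Hence the conditional expectation is $\Gamma(K')$, the direct sum of the symmetric tensor powers of the operator $K'$ with bilinear form $\kappa'$. By Mehler's formula, the same holds for Gaussian families with cross-covariance $K'$.

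Applying $\Gamma$ to $\bigoplus_H\calL_H$, over a family of connected graphs, gives the corresponding sum over all disjoint unions from that family. This is because the automorphisms of a union are generated by those of its components and the permutations of isomorphic components. The same holds for branches joined at a root.

For the Galton--Watson trees cut at depth $d$, the conditional expectation satisfies $\mathcal T_0=1$ and $\mathcal T_{d+1}=\Gamma(\calL\otimes\mathcal T_d)$. So $\mathcal T_d$ is the sum of $\calL_T$ over rooted trees of depth at most $d$. For a $k$-cycle with its trees, the operator $K'$ is $\calL^{\otimes k}\otimes\mathcal T_d^{\otimes k}$, restricted to the functions invariant under the dihedral group. Summing over $k$ and letting $d\to\infty$ gives $\bigoplus_H\calL_H$ over connected unicyclic graphs. The Gaussian part has $K'=\bigoplus_T\calL_T$ over trees.

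Up to unitary maps and zero summands, the whole operator is therefore $\bigoplus_{H\in\calP}\calL_H$. The projection onto invariant functions is the average over $\Aut H$, so $\s{trace}(\calL_H\calL_H^*)=W_H(\tau)$. This proves the claim.

\paragraph{Tree and cycle statistics converge.} Take $\pi$ to be the identity. Under either hypothesis, the edges with $(X_e,Y_e)\ne(\circ,\circ)$ form an Erd\H{o}s--R\'enyi graph $\mathcal G$ of bounded mean degree, with i.i.d.\ marks.

Let $T$ be a tree and $f\in L^2(\mu^{\otimes e(T)})$ an invariant function. Extend $f$ by zero when an edge is absent, let $\overline f$ be its centering in every coordinate, and put
\[
\Phi_T(f)=(n|\Aut T|)^{-1/2}\sum_\varphi\overline f\big((X_{\varphi(e)})_{e\in T}\big).
\]
Define $\Psi_T(f')$ from $Y$ in the same way. Statistics of different trees are uncorrelated. Within one graph, the covariances converge to the $L^2$ inner products. Between the graphs, they converge to $\langle f,\calL_Tf'\rangle$ under $\calH_1$ and vanish under $\calH_0$.

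For bounded $f$, we have
\begin{equation}\label{eq:fbar}
|\overline f|\le C\prod_e\big(\Ind\{e\text{ present}\}+1/n\big).
\end{equation}
In a mixed moment of order $q$, a term vanishes unless every edge of the union $U$ of the $q$ trees is covered at least twice. The terms with a given shape of $U$ sum to $O(n^{v(U)-e(U)-q/2})$. Only disjoint pairs of coinciding trees survive, which is Wick's formula. So the statistics are asymptotically jointly normal. The bound $\E\Phi_T(f)^2\le\|f\|^2$ extends this to all $f$. Taking singular functions of the $\calL_T$ gives the tree part of the limit experiment.

Next, fix a radius and a finite partition of the marks. For finitely many isomorphism types, count the cycles of $\mathcal G$ whose neighborhood of that radius has the given type. The joint factorial moments converge to those of the Poisson process in the limit experiment. Indeed, disjoint neighborhoods give the main term, and overlapping ones put two cycles in a connected subgraph of bounded size, which contributes $O(1/n)$.

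These counts are asymptotically independent of the tree statistics. To see this, note that prescribing the neighborhoods in a factorial moment only constrains edges at a bounded set of vertices. By \eqref{eq:fbar}, for bounded $f$ the terms of $\Phi_T(f)$ that meet those vertices have total $L^1$ norm $O(n^{-1/2})$, with or without the constraint. The same holds for $\Psi_T$. So the factorial moments have the same limits after reweighting by any positive bounded Lipschitz function of these statistics. Approximation in $L^2$ again covers unbounded $f$.

Counts of cycle neighborhoods in $X$ alone, or in $Y$ alone, are sums of such counts in $\mathcal G$. By tightness of the neighborhood sizes, they converge jointly with the tree statistics to their laws in the limit experiment.

\paragraph{Conclusion.} Fix $\eta'>0$. Choose a bounded continuous $h\ge0$, depending on finitely many Gaussian coordinates and cycle counts, such that $\|\s L_\infty-h\|_2\le\eta'$ under the limiting null law. Let $h_n$ be $h$ evaluated at the corresponding statistics of $(X,Y)$. Since $\tL\,\mathrm d\mathbb P_0\le\mathrm d\mathbb P_1$, the bounds \eqref{eq:V} give
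\begin{align*}
\limsup\E_0(\tL-h_n)^2&\le V-2\langle\s L_\infty,h\rangle+\|h\|_2^2+2\eta\|h\|_\infty\\
&=\|\s L_\infty-h\|_2^2+2\eta\|h\|_\infty .
\end{align*}
Letting $\eta\to0$, we get $\limsup\int|\mathrm d\mathbb P_1-h_n\,\mathrm d\mathbb P_0|\le\eta'$. So both $\s R^\star$ and the risk of the test $\Ind\{h_n\ge1\}$ are within $\eta'+o(1)$ of $\E_0[h_n\wedge1]$. That quantity converges to a number within $\eta'$ of $\E[\s L_\infty\wedge1]=\s R_\infty$. As $\eta'$ is arbitrary, the theorem follows. \qed

\section{Conclusions and Outlook}

We determined the strong detection threshold for unlabeled graphs with arbitrary weights, and the limiting risk below it for sparse graphs with edge features. The spectral sums that appear in the database problem enter the graph problem through the recursion \eqref{eq:theta}. The following questions are not settled here.
\begin{enumerate}
\item Our results do not describe the critical window. What is the risk when $\Theta\to1$?
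\item Theorem~\ref{th:limit} assumes a fixed law of edge features. For general sequences, rare trees with very large likelihood ratios should add further Poisson terms to the limit.
\item It would be natural to combine vertex features, edge weights and relations of higher order in one threshold.
\end{enumerate}

\begin{thebibliography}{MWXY24}
\bibitem[AH25]{AH} T.~Ameen and B.~Hajek. Sharp detection threshold for correlation among multiple unlabeled Gaussian networks. arXiv:2504.16279, 2025.
\bibitem[BH05]{BH} Z.~Bai and T.~Hsing. The broken sample problem. \emph{Probab. Theory Related Fields}, 131, 2005.
\bibitem[BLL98]{BLL} F.~Bergeron, G.~Labelle and P.~Leroux. \emph{Combinatorial Species and Tree-like Structures}. Cambridge University Press, 1998.
\bibitem[DD23]{DD} J.~Ding and H.~Du. Detection threshold for correlated Erd\H{o}s--R\'enyi graphs via densest subgraph. \emph{IEEE Trans. Inform. Theory}, 69(8):5289--5298, 2023.
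\bibitem[Fen25]{Feng} C.~Feng. Strong detection threshold for correlated Erd\H{o}s--R\'enyi graphs with constant average degree. arXiv:2506.12752, 2025.
\bibitem[GMS24]{GMS} L.~Ganassali, L.~Massouli\'e and G.~Semerjian. Statistical limits of correlation detection in trees. \emph{Ann. Appl. Probab.}, 34(4):3701--3734, 2024.
\bibitem[Jan95]{Janson} S.~Janson. Random regular graphs: asymptotic distributions and contiguity. \emph{Combin. Probab. Comput.}, 4, 1995.
\bibitem[J{\L}R00]{JLR} S.~Janson, T.~{\L}uczak and A.~Ruci\'nski. \emph{Random Graphs}. Wiley, 2000.
\bibitem[JWX25]{JWX} S.~Jiao, Y.~Wu and J.~Xu. The broken sample problem revisited: Proof of a conjecture by Bai--Hsing and high-dimensional extensions. arXiv:2503.14619, 2025.
\bibitem[LP17]{LP} G.~Last and M.~Penrose. \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.
\bibitem[MWXY24]{MWXY} C.~Mao, Y.~Wu, J.~Xu and S.~H.~Yu. Testing network correlation efficiently via counting trees. \emph{Ann. Statist.}, 52(6):2483--2505, 2024.
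\bibitem[OPH24]{OPH} M.~Oren-Loberman, V.~Paslev and W.~Huleihel. Testing dependency of weighted random graphs. arXiv:2409.14870, 2024.
\bibitem[Ott48]{Otter} R.~Otter. The number of trees. \emph{Ann. of Math.}, 49:583--599, 1948.
\bibitem[PH23]{PH} V.~Paslev and W.~Huleihel. Testing dependency of unlabeled databases. arXiv:2311.05874, 2023.
\bibitem[WXY23]{WXY} Y.~Wu, J.~Xu and S.~H.~Yu. Testing correlation of unlabeled random graphs. \emph{Ann. Appl. Probab.}, 33(4), 2023.
\end{thebibliography}

\end{document}
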